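\documentclass{llncs}
\usepackage{amssymb,amsmath}
\usepackage[letterpaper]{geometry}

\begin{document}

\title{Directed tree cover: a short proof of the ratio $(1+o(1))\ln D^+$,
and why $\max\{2,\ln D^+\}$ would imply $P=NP$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
The minimum directed tree cover problem (DTCP) asks for a cheapest rooted
directed tree whose nodes meet all arcs of a digraph with nonnegative arc
costs. In 2010, Nguyen stated that DTCP can be approximated within
$\max\{2,\ln D^+\}$, where $D^+$ is the maximum outdegree. We show that
this statement is false unless $P=NP$: for $D^+=4$, approximation within
some constant larger than $2$ is $NP$-hard. In its place we prove the
weaker ratio $H+5\sqrt H+6$ for all digraphs, where
$H=1+\frac12+\dots+\frac1{D^+}$. As $D^+$ grows, this is
$\ln D^++O(\sqrt{\ln D^+})$, so the announced leading term is correct. The
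algorithm is combinatorial, and its analysis is short and self-contained.
\end{abstract}

\section{Introduction}

Consider a loopless digraph $G=(V,A)$ with $A\ne\emptyset$ and costs
$c:A\to\mathbb Q_{\ge0}$. An \emph{$r$-branching} is a tree in $G$ whose
arcs are directed away from its root $r$. It is an \emph{$r$-branching
cover} if its nodes form a vertex cover of $G$. The \emph{minimum directed
tree cover problem} (DTCP) asks for a cheapest such tree over all roots.

The undirected problem goes back to Arkin, Halld\'orsson and Hassin
\cite{AHH}, and Fujito \cite{Fujito} approximated it within $2$. For DTCP,
Nguyen \cite{Nguyen} observed that weighted Set Cover is a special case. He
also gave a primal-dual algorithm with the stated ratio
$\max\{2,\ln D^+\}$, where $D^+$ is the maximum outdegree. Later, Hibi and
Fujito \cite{HF} obtained $O(\log|V|)$ from a greedy algorithm for directed
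Steiner trees. When the nonterminals are independent and there are $k$
terminals, Friggstad, K\"onemann and Shadravan \cite{FKS} bounded the
integrality gap of that Steiner problem by $O(\log k)$. Apart from
\cite{Nguyen}, we know of no earlier bound for DTCP that is logarithmic in
the outdegree.

We do not prove Nguyen's theorem at full strength, because it is false
unless $P=NP$. We prove the following instead.
\begin{itemize}
\item Unless $P=NP$, no polynomial algorithm has ratio $2$ when $D^+=4$
(Theorem~\ref{th:hard}). Note that $\max\{2,\ln4\}=2$.
\item DTCP can be approximated within $H+5\sqrt H+6$, where $H$ is the
$D^+$-th harmonic number (Theorem~\ref{th:main}). This exceeds the stated
ratio by $O(\sqrt H)$. The stated ratio itself holds when $D^+\le2$
(Corollary~\ref{cor:two}).
\end{itemize}
The proof in \cite{Nguyen} identifies $H$ with $\ln D^+$, so one may also
read its claim as $\max\{2,H\}$. We neither prove nor refute that version.
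We do show that it cannot be obtained by comparison with the linear
relaxation used there (Remark~\ref{rem:gap}).

Several ingredients are borrowed. Phase I of our algorithm is the local
ratio step of Bar-Yehuda and Even \cite{BE}; related vertex cover steps
appear in \cite{Fujito,Nguyen}. Growing many rooted trees at once comes
from \cite{HF}, and growing balls around their roots from \cite{FKS}. The
rising offers and the harmonic sum come from the greedy analyses in
\cite{Chvatal,JMMSV}. Merging and expanding clusters follows Edmonds
\cite{Edmonds}. What we add is a rule for lengths and merges that bounds
the total charge to each arc in terms of $D^+$ alone. The hardness proof
uses a set system in the style of Lund and Yannakakis \cite{LY}, and a
substitution product like the one used for longest paths in \cite{KMR}.

Section~\ref{sec:hard} contains the negative results.
Section~\ref{sec:hyper} gives a formulation with hyperarcs, and
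Section~\ref{sec:alg} gives the algorithm and its guarantee. These two
sections do not use the negative results.

We write $V(T)$ for the node set of a tree $T$, and $c(F)$ for the total
cost of a set $F$. The arcs leaving and entering $v$ form $\delta^+(v)$ and
$\delta^-(v)$. Throughout, $H=\sum_{j=1}^{D^+}1/j$.

\section{Hardness of the minimum directed tree cover problem}
\label{sec:hard}

\subsection{Set cover with a path as a special case}

A \emph{path-and-cover instance of rank $k\ge1$} is an acyclic digraph $N$,
possibly with parallel arcs, with two nodes $a\ne b$ such that no arc
enters $a$. There is also a set of \emph{points}, and each arc
\emph{carries} at most $k$ of them. A \emph{solution} is a set of arcs that
contains an $a$--$b$ path and carries every point. We minimize its size.

Call the nodes of $N$ \emph{junctions}. Build a digraph $G_N$, starting
from the junctions and the points, as follows. An arc has cost $0$ unless
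stated otherwise.
\begin{enumerate}
\item For each arc $(u,v)$ of $N$, add a node $s$, called a \emph{switch}.
Add an arc $(u,s)$ of cost $1$, and arcs from $s$ to $v$ and to the points
carried by $(u,v)$.
\item Add an arc from $b$ to each junction other than $a$ and $b$.
\item From $a$, from $b$ and from each point, add an arc to a new leaf.
\item At each junction, attach a binary out-tree of new nodes, and move the
tails of the junction's former outgoing arcs to distinct leaves of this
tree.
\end{enumerate}
All outdegrees in $G_N$ are at most $k+1$.

\begin{lemma}\label{lem:special}
The optimum of DTCP in $G_N$ equals the optimum of $N$.
\end{lemma}
\begin{proof}
A tree cover meets the disjoint arcs of step 3 and is connected. It
therefore contains $a$, $b$ and all points. No arc enters $a$, so $a$ is
its root, and its cost is its number of switches. Its path to $b$ uses no
arc of step 2, and so follows an $a$--$b$ path of $N$. The parent of each
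point is a switch. Hence its switches give a solution of $N$.

Conversely, take the switches of a solution together with all nodes that
are not switches. They form a vertex cover, since no two switches are
adjacent. Within this set $a$ reaches $b$, hence all junctions, hence all
remaining nodes. An $a$-branching spanning the set pays $1$ per switch.
\qed
\end{proof}

If all arcs of $N$ go from $a$ to $b$, we obtain Set Cover with sets of
size at most $k$. That problem is $NP$-hard to approximate within
$\ln k-O(\ln\ln k)$ \cite{Trevisan}. So the leading term $\ln D^+$ cannot
be lowered unless $P=NP$.

\subsection{Hardness above $2$ for outdegree four}

We use two published polynomial reductions from a 3SAT formula $\varphi$.
\begin{description}
\item[Label Cover \cite{ALMSS,Raz}.] For each fixed $\gamma>0$ there is a
fixed alphabet $\Sigma$ for which one can construct a bipartite graph
$(V_1,V_2,E)$ without isolated nodes, with a map $\pi_{uv}:\Sigma\to\Sigma$
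for each edge $uv$, where $u\in V_1$. An assignment
$\sigma:V_1\cup V_2\to\Sigma$ satisfies $uv$ if
$\pi_{uv}(\sigma(u))=\sigma(v)$. If $\varphi$ is satisfiable, some
assignment satisfies all edges. Otherwise none satisfies more than
$\gamma|E|$ edges.
\item[Three-dimensional matching \cite{Petrank}.] For some constant
$0<\delta\le1$, one can construct a family of triples in a set $X$ of size
$3q$. If $\varphi$ is satisfiable, $q$ of them partition $X$. Otherwise at
most $(1-\delta)q$ of them are pairwise disjoint.
\end{description}
In the last case, a cover of $X$ by $q'$ triples has
\begin{equation}\label{eq:triples}
q'\ge(1+\delta/2)q .
\end{equation}
Indeed, a maximal disjoint subfamily of the cover has some size
$m\le(1-\delta)q$, and $3q\le3m+2(q'-m)$.

A \emph{network over $\Lambda$} is an acyclic digraph with a source $a$, a
sink $b$ and a label from $\Lambda$ on each arc, in which every $a$--$b$
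path has exactly $|\Lambda|$ arcs.

\begin{lemma}\label{lem:network}
For each fixed $\varepsilon>0$, one can construct from $\varphi$, in
polynomial time, a network with the following property. If $\varphi$ is
satisfiable, some $a$--$b$ path shows all labels. Otherwise every $a$--$b$
path shows at most an $\varepsilon$ fraction of the labels.
\end{lemma}
\begin{proof}
Let $M=\lceil2/\varepsilon\rceil$, and take the Label Cover instance for
$\gamma=1/(2M^2)$. Put $\Lambda=E\times\{0,1\}^\Sigma$. For $u\in V_1$,
$v\in V_2$ and $i\in\Sigma$, define
\[
S(u,i)=\{(uv',z)\in\Lambda: z(\pi_{uv'}(i))=1\},\qquad
S(v,i)=\{(u'v,z)\in\Lambda: z(i)=0\}.
\]
For each node $w$, form a block of $|\Sigma|$ parallel paths, in which the
path for $i$ lists the labels of $S(w,i)$. Join the blocks in series to get
$N_1$. Each $a$--$b$ path has $\sum_w\deg(w)2^{|\Sigma|-1}=|\Lambda|$ arcs.
These paths correspond to assignments, and an assignment that satisfies all
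edges shows all labels.

Obtain $N_{j+1}$ from $N_j$ by replacing each arc, say with label $\alpha$,
by a copy of $N_1$ in which each label $\beta$ becomes $(\alpha,\beta)$.
Then $N_j$ is a network over $\Lambda^j$. If $\varphi$ is satisfiable, some
path of $N_j$ shows all labels, by induction.

Now let $\varphi$ be unsatisfiable. Any nonempty family of at most $M$
$a$--$b$ paths of $N_1$ gives each node $w$ a list $L(w)$ of at most $M$
symbols. Choosing randomly from the lists satisfies $uv$ with probability
at least $1/M^2$ whenever $\pi_{uv}(L(u))$ meets $L(v)$. So these two sets
are disjoint for at least half of the edges. For such an edge, the paths
miss every label $(uv,z)$ with $z=0$ on $\pi_{uv}(L(u))$ and $z=1$ on
$L(v)$. Together, then, the paths miss at least a fraction $\eta=4^{-M}/2$
of $\Lambda$.

Let $p_j$ be the largest fraction of labels shown by an $a$--$b$ path of
$N_j$. A path of $N_{j+1}$ follows a path of $N_j$. Suppose that the latter
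shows a fraction $p$ of the labels, and shows a fraction $f$ more than $M$
times. It has $|\Lambda|^j$ arcs, so $f\le1/M$. By the previous paragraph,
the path of $N_{j+1}$ shows at most a fraction $f+(1-\eta)(p-f)$. Thus
\[
p_{j+1}\le(1-\eta)p_j+\eta/M,
\qquad\text{and so}\qquad p_j\le1/M+(1-\eta)^{j-1}.
\]
For some $j$ depending only on $\varepsilon$, this is at most
$\varepsilon$, and $N_j$ has polynomial size. \qed
\end{proof}

\begin{theorem}\label{th:hard}
There is a constant $\varepsilon_0>0$ such that approximating DTCP within
$2+\varepsilon_0$ is $NP$-hard, even if $D^+=4$ and all costs are $0$
or $1$.
\end{theorem}
\begin{proof}
From the same formula $\varphi$, construct the triples and the network of
Lemma~\ref{lem:network} with $\varepsilon=\delta/6$. Let $\Lambda$ now
denote the label set of this network. Replace each arc, say with label
$\alpha$, by $q$ consecutive bundles of parallel arcs. Each bundle has one
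arc for each triple $Q$, and this arc carries $\{\alpha\}\times Q$. We get
a path-and-cover instance of rank $3$ with point set $\Lambda\times X$. All
its $a$--$b$ paths have $q|\Lambda|$ arcs.

If $\varphi$ is satisfiable, follow a path that shows all labels, and use a
partition of $X$ in each group of $q$ bundles. This path carries all
points, so the optimum is $q|\Lambda|$.

Otherwise, fix an $a$--$b$ path in a solution. For at least
$(1-\varepsilon)|\Lambda|$ labels $\alpha$, this path carries no point of
$\{\alpha\}\times X$. By (\ref{eq:triples}), each such label needs
$(1+\delta/2)q$ further arcs of its own. The optimum is therefore at least
\[
q|\Lambda|\bigl(1+(1-\delta/6)(1+\delta/2)\bigr)\ge(2+\delta/4)\,q|\Lambda| .
\]
Apply Lemma~\ref{lem:special} and take $\varepsilon_0=\delta/5$. \qed
\end{proof}

The next two remarks need no complexity assumption.

\begin{remark}
The proof of Theorem 3 in \cite{Nguyen} asserts that the output enters each
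set chosen in its third phase exactly once. This can fail. Take $2$-cycles
$z_iz_i'$ for $0\le i\le k$. Add nodes $s_i$ with arcs to $z_0$ and $z_i$
for $1\le i\le k$, and a node $s_*$ with arcs to all $z_i$. All these arcs
cost $0$. Finally add arcs $(r,s_i)$ of cost $1$ and an arc $(r,s_*)$ of
cost $2$. The first two phases of that algorithm raise no dual variable.
The third may choose $\{z_0,z_0',s_1,\dots,s_k,s_*\}$. It then saturates
the $k$ arcs of cost $1$ and stops. A branching cover made of saturated
arcs needs all $k$ of them, whereas the optimum is at most $2$.
\end{remark}

\begin{remark}\label{rem:gap}
The lower bound used in \cite{Nguyen} is the relaxation in which $x\ge0$
puts weight at least $1$ on the arcs entering each set $S$ that avoids the
root and induces an arc. For $D^+=3$ its integrality gap is at least $7/3$,
although $\max\{2,H\}=2$.

Let $N$ consist of $2m$ internally disjoint $a$--$b$ paths with $3m$ arcs
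each. Give each path three points of its own, and let each pair of these be
carried by $m$ of its arcs. A solution needs $3m+2(2m-1)=7m-2$ arcs. In
$G_N$, put $x=1/(2m)$ on the arcs of cost $1$ and $x=1$ elsewhere. This
costs $3m$. To check feasibility, we may assume that no arc of cost $0$
enters $S$. Since $S$ contains a node that is not a switch, it then
contains $b$ or a point. If $b\in S$, each of the $2m$ paths enters $S$ by
its own arc of cost $1$. Otherwise $S$ contains the $2m$ switches of some
point and none of their inneighbors.
\end{remark}

\section{Hypergraph formulation for connecting a vertex cover}
\label{sec:hyper}

A \emph{hyperarc} $e$ has one tail, a set of heads and a cost $c_e\ge0$.
Its \emph{links} are the arcs from its tail to its heads. Links of
different hyperarcs are regarded as distinct. A set of hyperarcs is
\emph{spanning} if every node can be reached from $r$ along its links.

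Let $R$ be a vertex cover of $G$ containing $r$, and let $\bar c$ be
nonnegative arc costs. The hypergraph $\mathcal G(R,\bar c)$ has the nodes
of $R$, and a node $w_{sv}$ for each arc $(s,v)$ with $s\notin R$. Each arc
of $G$ gives one hyperarc of the same $\bar c$-cost:
\begin{itemize}
\item an arc $(u,v)$ with $u,v\in R$ gives tail $u$ and head $v$;
\item an arc $(u,s)$ with $s\notin R$ gives tail $u$ and heads $w_{sv}$,
for all $(s,v)\in\delta^+(s)$;
\item an arc $(s,v)$ with $s\notin R$ gives tail $w_{sv}$ and head $v$.
\end{itemize}
For each $w_{sv}$ we also add a \emph{return} hyperarc of cost $0$, with
tail $v$ and head $w_{sv}$. Every hyperarc has at most $D^+$ heads.

\begin{lemma}\label{lem:hyper}
A set of arcs of $G$ contains paths from $r$ to all nodes of $R$ if and
only if its hyperarcs, together with the return hyperarcs, are spanning.
\end{lemma}
\begin{proof}
In a path from $r$ to a node of $R$, replace each segment $u,s,v$ with
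$s\notin R$ by $u,w_{sv},v$. This reaches $R$ along links, and the return
hyperarcs reach the other nodes. Conversely, a simple path of links from
$r$ to a node of $R$ uses no return hyperarc, because the only link leaving
$w_{sv}$ goes back to $v$. So the replacement can be reversed, giving a
walk in $G$. \qed
\end{proof}

\section{Approximation algorithm for a fixed root}\label{sec:alg}

\subsection{Algorithm overview}

We try each root $r$ whose reachable nodes form a vertex cover, and keep
the best result. Fix such a root and a minimum $r$-branching cover $T^*$.
Phase I chooses a vertex cover $R$. Phase II buys hyperarcs greedily and
merges nodes into clusters. Phase III opens the clusters and connects their
interiors. The rational parameter $\lambda>0$ will be chosen at the end.

\subsection{Phase I: choosing the vertex cover}

Start with $\bar c=c$ and $Y=0$. Process once each arc $(u,v)$ that is not
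incident to $r$, as follows. Let $y$ be the least current $\bar c$-cost in
$\delta^-(u)\cup\delta^-(v)$. Subtract $y$ from the cost of all these arcs,
and add $y$ to $Y$.

Let $R$ consist of $r$ and all nodes entered by an arc of final
$\bar c$-cost $0$. By construction, $R$ is a vertex cover. An $r$-branching
cover $T$ contains one or two arcs from each of the sets
$\delta^-(u)\cup\delta^-(v)$ above. Hence
\begin{equation}\label{eq:local}
\bar c(T)+Y\le c(T)\le\bar c(T)+2Y .
\end{equation}
If $v\in R\setminus V(T^*)$, then all inneighbors of $v$ lie in $V(T^*)$,
so $v$ can be attached to $T^*$ at $\bar c$-cost $0$. By
Lemma~\ref{lem:hyper}, $\mathcal G(R,\bar c)$ has a spanning set $F^*$ with
\begin{equation}\label{eq:star}
c(F^*)\le\bar c(T^*).
\end{equation}
The next two phases work in this hypergraph.

\subsection{Phase II: buying and merging}

We maintain a time $t$ and a partition of the nodes into \emph{clusters},
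each with a \emph{level}. We also maintain a forest of out-trees on the
clusters, made of links of bought hyperarcs. One tree is rooted at $\{r\}$.
Every other tree is rooted at a singleton $\{h\}$, and we call $h$
\emph{active}. Initially $t=0$, all clusters are singletons of level $0$,
and the forest has no links.

A link of $e$ from a cluster $K$ to another cluster has \emph{length} $0$
if it is in the forest, or if $c_e$ is at most the level of $K$. Otherwise
its length is $c_e$.

For an active $h$, the \emph{ball} $B_h(d)$ consists of the clusters that
reach $h$ by a path of links of length at most $d$, using only clusters of
the tree of $h$. Forest links have length $0$, so a ball is closed under
taking parents. It is thus a subtree containing the root. Define
\[
J_t(e)=\{h\text{ active}:\ B_h(t)\text{ contains a head of }e,
\text{ and the tail of $e$ is outside the tree of }h\}.
\]
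One may think of each $h\in J_t(e)$ as offering $\lambda t$ for $e$. While
there is an active node, do the following.
\begin{enumerate}
\item Advance $t$, possibly by $0$, to the first time at which some $e$
satisfies $J_t(e)\ne\emptyset$ and $c_e\le\lambda t\,|J_t(e)|$. Buy one
such $e$.
\item For each $h\in J_t(e)$, merge $B_h(2t)$ into one new cluster of level
$t$, and add to the forest a link of $e$ that enters this cluster. The node
$h$ stops being active. Record $\tau_h=t$.
\end{enumerate}
Step 2 hangs the trees concerned below the tree that contains the tail of
$e$, so we still have a forest.

The time in step 1 exists. Indeed, take a path of links from $r$ to an
active $h$. The last link on it that enters the tree of $h$ belongs to some
$e$ with $h\in J_t(e)$ for all large $t$. Moreover, the time in step 1 is
the current time, a shortest path length, or a number $c_e/(\lambda j)$
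with $j\le D^+$. It can therefore be found in polynomial time. Each round
lowers the number of active nodes, so Phase II is polynomial.

Put $\tau=\sum_{h\ne r}\tau_h$.

\begin{lemma}\label{lem:time}
$\tau\le(H/\lambda+2)\,c(F^*)$.
\end{lemma}
\begin{proof}
We ignore the finitely many times at which purchases occur. Call $e$
\emph{internal} at time $t$ if, for some active $h$, a head of $e$ lies in
$B_h(t)$ and its tail lies in the tree of $h$ but outside $B_h(t)$. The
tail determines $h$.

No ball contains $r$. So for each active $h$, some $e\in F^*$ has a head in
$B_h(t)$ and its tail outside $B_h(t)$. Either $h\in J_t(e)$, or $e$ is
internal because of $h$. Therefore
\begin{equation}\label{eq:count}
|\{h:\tau_h>t\}|\le\sum_{e\in F^*}
\bigl(|J_t(e)|+\mathbf 1[e\text{ is internal at time }t]\bigr).
\end{equation}
The left side integrates to $\tau$. We integrate the two terms on the right
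for a fixed $e$.

The trees are disjoint, so $|J_t(e)|\le D^+$. By step 1,
$|J_t(e)|\ge j\ge1$ is possible only when $t<c_e/(\lambda j)$. Hence
\[
\int_0^\infty|J_t(e)|\,dt\le\sum_{j=1}^{D^+}\frac{c_e}{\lambda j}
=\frac{H}{\lambda}\,c_e .
\]

Suppose next that $e$ is internal because of $h$ at a time $t\ge c_e$. Its
tail then lies in $B_h(t+c_e)$. This remains true while $h$ is active,
since the tree of $h$ only gains clusters and the lengths between its old
clusters do not change. So $e$ is not internal from time $t+c_e$ on, as
long as $h$ is active.

When $h$ stops being active, the tail of $e$ is in the merged ball, because
$t+c_e\le2\tau_h$. From then on it lies in a cluster of level at least
$\tau_h\ge c_e$. All links of $e$ between clusters then have length $0$, so
$e$ is never internal again.

Thus any two times in $[c_e,\infty)$ at which $e$ is internal differ by at
most $c_e$. In total, $e$ is internal for time at most $2c_e$. Integrating
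(\ref{eq:count}) gives the lemma. \qed
\end{proof}

\subsection{Phase III: opening the clusters}

After Phase II, the forest is a branching rooted at $\{r\}$ that spans the
clusters. We undo the merges from last to first and maintain such a
branching.

Consider the cluster made from $B=B_h(2\tau_h)$. Lengths and parents below
refer to the moment just before that merge. Exactly one link of the current
branching enters the cluster, say at $K_0\in B$. Take a simple shortest
path $P_h$ from $K_0$ to $h$ among the clusters of the tree of $h$. It has
length at most $2\tau_h$, and hence stays in $B$. Add the links of $P_h$,
and give every cluster of $B$ off $P_h$ the forest link from its parent.
Following parents in $B$ leads to $h$, which is on $P_h$. So we again have
a spanning branching.

At the end all merges are undone. Let $F$ be the set of hyperarcs with a
link in the final branching. It is spanning. By Lemma~\ref{lem:hyper}, the
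corresponding arcs of $G$ contain an $r$-branching $T$ with
$R\subseteq V(T)$ and $\bar c(T)\le c(F)$. We output $T$, which is a cover
because $R$ is one.

\begin{lemma}\label{lem:cost}
$c(F)\le(\lambda+3)\,\tau$.
\end{lemma}
\begin{proof}
Every hyperarc of $F$ was bought or has a link on some $P_h$. By step 1 of
Phase II, the bought hyperarcs cost at most $\lambda\tau$. The links of
positive length on the paths $P_h$ account for at most $2\tau$.

Any other link of $P_h$ is a forest link, which is already paid for, or its
hyperarc costs at most the level of the cluster that it leaves. The path
$P_h$ leaves each cluster at most once, and each cluster is a member of at
most one merged ball. The levels of all clusters ever created add up to
$\tau$. These links therefore account for at most $\tau$. \qed
\end{proof}

\subsection{Performance guarantee}

\begin{theorem}\label{th:main}
For nonnegative rational arc costs, DTCP has a deterministic
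polynomial-time approximation algorithm with ratio $H+5\sqrt H+6$, where
$H=\sum_{j=1}^{D^+}1/j$.
\end{theorem}
\begin{proof}
Let $\rho=(\lambda+3)(H/\lambda+2)$, and note that $\rho\ge2$.
Lemmas~\ref{lem:time} and~\ref{lem:cost}, with (\ref{eq:star}), give
$\bar c(T)\le\rho\,\bar c(T^*)$. By (\ref{eq:local}),
\begin{equation}\label{eq:final}
c(T)\le\rho\,\bar c(T^*)+2Y\le\rho\,\bigl(\bar c(T^*)+Y\bigr)
\le\rho\,c(T^*).
\end{equation}
Choose $\lambda=\lceil2\sqrt H\,\rceil/2$. Then
$\sqrt H\le\lambda\le\frac32\sqrt H$, so
\[
\rho=H+5\sqrt H+6+\frac{(\lambda-\sqrt H)(2\lambda-3\sqrt H)}{\lambda}
\le H+5\sqrt H+6 .
\]
Taking the best root completes the proof. \qed
\end{proof}

\begin{corollary}\label{cor:two}
DTCP can also be approximated within $\max\{2,D^+\}$. In particular, the
ratio $2$ is attained when $D^+\le2$.
\end{corollary}
\begin{proof}
Give each link of $e$ the cost $c_e$. Replace the construction of $F$ by a
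minimum spanning $r$-branching of the links, found in polynomial time
\cite{Edmonds}. Its cost is at most $D^+c(F^*)$. So (\ref{eq:final}) holds
with $\rho=\max\{2,D^+\}$. \qed
\end{proof}

\section{Final remarks}

Unless $P=NP$, the best polynomial-time ratio for DTCP is $(1+o(1))\ln D^+$
as $D^+$ grows, and it is larger than $2$ at $D^+=4$. We leave open whether
our additive term $O(\sqrt H)$ can be made constant, and whether
$\max\{2,H\}$ is attainable. Theorem~\ref{th:hard} also does not exclude
the ratio $\ln D^+$ for large $D^+$ only. That ratio would improve on the
best bound we know for weighted Set Cover with sets of size at most $k$,
which saves only $\Theta((\log^2k)/k)$ on the harmonic number \cite{GLL}.

\end{document}
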